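# The Graphs on Which Recursion Can Be Eliminated from Normal CLP(WS1S) Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the WS1S-definable graphs on which logic programs add no expressive power to WS1S. We consider normal CLP(WS1S) programs with parameters, under the stable model semantics, whose atoms and constraints refer to vertices, edges and cliques of a graph $G$. All such programs have WS1S-definable answers iff, for some $k$, $G$ has treewidth at most $k$ and reachability avoiding $2k+2$ vertices is WS1S-definable. This holds iff $G$ has a WS1S-definable tree decomposition of bounded width. In that case the definitions can be computed from the program and the formulas for $G$ alone. We apply the result to program synthesis and to the verification of infinite state systems.

## 1 Introduction

WS1S, the weak monadic second order theory of one successor, is a decidable logic whose definable relations are those recognized by finite automata [5]. Fioravanti, Pettorossi and Proietti [11] use it as the constraint language of logic programs. They give an unfold/fold strategy which turns every WS1S formula into a definite program that terminates for all ground queries.

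That strategy removes the constraints from a CLP(WS1S) program, but it leaves the recursion in place. In the verification of the Dynamic Bakery protocol in [11], the recursive predicate *reach* needs a separate derivation with an invented definition. If the recursive predicates were themselves definable in WS1S, the whole program could be compiled into a terminating one, and every first order question about it could be decided.

This is impossible in general, because the step relation of a Turing machine is definable. We ask on which state graphs it is possible for every program, and we prove the following results.

(1) Let $G$ be a definable graph. All normal programs over $G$, in the sense of Section 2, have definable answers iff $G$ has some finite treewidth $k$ and one definite program with two clauses has definable answers. That program computes reachability avoiding $2k+2$ given vertices. Equivalently, $G$ has a definable tree decomposition of bounded width, and equivalently again, all monadic second order queries over $G$ have definable answers (Theorem 4).

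(2) When these conditions hold, one procedure computes the definitions. It is not given $k$, a decomposition, or a formula for reachability.

(3) Every stratified CLP(WS1S) program whose recursion graphs satisfy the conditions can be compiled into a terminating definite program. For transition systems whose state graph satisfies them, the verification method of [11] is complete and its auxiliary definition can be computed (Corollaries 1 and 2).

The proof has two main steps. Section 3 derives a bound on the treewidth from the mere existence of automata for two programs. This step uses unstratified negation. Section 4 constructs a tree decomposition from reachability by first order operations only. Section 5 proves an auxiliary result on trees which lets us use the decomposition, and Section 6 combines these results.

## 2 Programs over WS1S-Definable Graphs

**Definable relations.** We identify a $d$-tuple of finite sets of natural numbers with an infinite word over $\Sigma=\{0,1\}^d$ in which almost all letters are $0$. Let $U$ be the set of these words. Numbers are coded by singletons, and tuples and finite tags are coded by increasing $d$.

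*Definable* always means definable in WS1S. Definable relations are effectively closed under first order operations. For $x,y\in U$ we put $x<y$ if $x$ has the smaller letter at the last position where they differ, $0$ being the least letter. This is a definable order of type $\omega$.

An *automaton for* $R\subseteq U^r$ is a complete deterministic finite automaton which accepts a word $w$ over $\Sigma^r$ iff $w0^\omega\in R$. A relation is definable iff it has an automaton, and both translations are effective [5].

**Graphs.** A *definable graph* is an undirected graph $G=(V,E)$ with $V\subseteq U$, where $V$ and $E$ are definable. By adding an unused coordinate we assume $V\neq U$. For $C\subseteq V$, $N(C)$ is the set of vertices outside $C$ with a neighbour in $C$. We write $G_n$ for the finite subgraph induced by $V_n=V\cap\Sigma^n0^\omega$.

A *tree* is a partial order $\preceq$ with a least element in which the ancestors of each node form a finite chain. The *meet* of two nodes is their greatest common ancestor.

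A *tree decomposition* assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty connected set. It follows that every finite clique lies in a bag. The *width* is at most $k$ if all bags have at most $k+1$ elements. The *treewidth* of $G$ is at most $k$ if every finite subgraph has a decomposition of width at most $k$. A decomposition is *definable* if its set of nodes, its order $\preceq$, and membership in bags are definable.

**Programs.** A tuple is *local* if its entries are vertices which are pairwise equal or adjacent. Fix a tuple $Z$ of WS1S variables, the *parameters*. A *local constraint* is a WS1S formula $\varphi(\bar x,Z)$ which implies that $\bar x$ is local. A *program over $G$* is a finite set of clauses

$$H\leftarrow \varphi_1(\bar x_1,Z)\wedge\dots\wedge\varphi_h(\bar x_h,Z)\wedge\delta\wedge L_1\wedge\dots\wedge L_m$$

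where:

- the $\varphi_j$ are local constraints;
- $\delta$ is a conjunction of disequalities between vertex variables;
- $H$ is an atom and the $L_i$ are literals;
- each atom is nullary, or takes all its arguments from one of the tuples $\bar x_j$.

One may view the parameters as further arguments which all clauses pass on unchanged.

For a value $c$ of $Z$, let $P[c]$ be the set of ground instances with true constraints, the constraints being then dropped. A set $M$ of atoms is a *stable model* of $P[c]$ if it is the least model of its *reduct* [12]. The reduct is obtained by deleting the clauses which contain some $\neg A$ with $A\in M$, and then all remaining negative literals.

The *answer* of a predicate $p$ is the set of pairs $(\bar x,c)$ such that $p(\bar x)$ belongs to some stable model of $P[c]$. If $P$ is stratified, the only stable model is the perfect model, which is the semantics of [11].

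For instance, the program $\mathit{Avoid}_s$ has parameters $x_0,z_1,\dots,z_s\in U$ and the clauses

$$\begin{aligned}\mathit{reach}(x)&\leftarrow x\in V\wedge x=x_0\wedge x\notin\{z_1,\dots,z_s\}\\ \mathit{reach}(y)&\leftarrow E(x,y)\wedge y\notin\{z_1,\dots,z_s\}\wedge \mathit{reach}(x).\end{aligned}$$

Since the $z_j$ need not be vertices, it describes connectivity after the deletion of at most $s$ vertices.

**Queries.** An *MSO query over $G$* is built from equalities, local constraints and relation variables by Boolean connectives and quantifiers. First order variables range over $V$. Relation variables range over sets of local tuples and may not occur free. In particular we may quantify over sets of vertices and sets of edges, as in guarded second order logic [14]. The *answer* of a query is the set of values of its free variables and parameters which satisfy it.

Finally, the *$q$-type* of a structure is the set of monadic second order (MSO) sentences of quantifier rank at most $q$ which are true in it. For a finite relational signature with constants, the number of $q$-types has a computable bound. Two structures have the same $q$-type iff the second player wins the $q$-round MSO Ehrenfeucht–Fraïssé game on them (see [16]).

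## 3 Definable Answers Imply Bounded Treewidth

In this section all paths are taken in $G_n$, and a single vertex counts as a path. A set $S$ *separates* $X$ from $Y$ if it meets every path from $X$ to $Y$. Let $\kappa(X,Y)$ be the maximum number of vertex-disjoint paths from $X$ to $Y$. By Menger's theorem it is the least size of a separating set. Adding one vertex to $X$ or to $Y$ increases $\kappa$ by $0$ or $1$.

Let $0\le i\le n$. The *row* of $a\in\Sigma^i$ is $\{ab: b\in U\}\cap V_n$. The *column* of $b\in U$ is $\{ab:a\in\Sigma^i\}\cap V_n$. We call these the rows and columns *at position $i$*. We first show that a row and a column cannot be joined by many disjoint paths.

The following program $\mathit{Link}$ has parameters $n,i,u,v$. In it, $e$ is the edge relation of $G_n$, and

$$\begin{aligned}X^+&=\{x\in V_n: x\le u,\ x\text{ and }u\text{ agree on the first }i\text{ letters}\},\qquad X=X^+\setminus\{u\},\\ Y&=\{y\in V_n: y\le v,\ y\text{ and }v\text{ agree after the first }i\text{ letters}\}.\end{aligned}$$

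1. $\mathit{arc}(x,y)\leftarrow e(x,y)\wedge\neg \mathit{noarc}(x,y)$
2. $\mathit{noarc}(x,y)\leftarrow e(x,y)\wedge\neg \mathit{arc}(x,y)$
3. $\mathit{sep}(x)\leftarrow x\in V_n\wedge\neg \mathit{nosep}(x)$
4. $\mathit{nosep}(x)\leftarrow x\in V_n\wedge\neg \mathit{sep}(x)$
5. $\mathit{from}(x)\leftarrow x\in X$
6. $\mathit{from}(y)\leftarrow e(x,y)\wedge \mathit{arc}(x,y)\wedge \mathit{from}(x)\wedge\neg \mathit{sep}(x)$
7. $\mathit{to}(x)\leftarrow x\in Y$
8. $\mathit{to}(x)\leftarrow e(x,y)\wedge \mathit{arc}(x,y)\wedge \mathit{to}(y)\wedge\neg \mathit{sep}(y)$
9. $\mathit{free}(x)\leftarrow x\in X^+\wedge\neg \mathit{sep}(x)$
10. $\mathit{free}(y)\leftarrow e(x,y)\wedge \mathit{free}(x)\wedge\neg \mathit{sep}(y)$
11. $\mathit{bad}\leftarrow x\in Y\wedge \mathit{free}(x)$
12. $\mathit{bad}\leftarrow x\in V_n\wedge \mathit{sep}(x)\wedge\neg \mathit{from}(x)$
13. $\mathit{bad}\leftarrow x\in V_n\wedge \mathit{sep}(x)\wedge\neg \mathit{to}(x)$
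14. $\mathit{bad}\leftarrow e(x,y)\wedge e(x,z)\wedge y\ne z\wedge \mathit{arc}(x,y)\wedge \mathit{arc}(x,z)$
15. $\mathit{bad}\leftarrow e(x,y)\wedge e(x,z)\wedge y\ne z\wedge \mathit{arc}(y,x)\wedge \mathit{arc}(z,x)$
16. $\mathit{ok}\leftarrow\neg \mathit{bad}$

**Lemma 1.** The atom $\mathit{ok}$ belongs to a stable model iff $\kappa(X,Y)=\kappa(X^+,Y)$.

*Proof.* Clauses 1–4 choose an arbitrary set of directed edges, the arcs, and an arbitrary set $S\subseteq V_n$. The other clauses are stratified over this choice, so each choice gives exactly one stable model.

Suppose that $\mathit{ok}$ holds. By clauses 9–11, $S$ separates $X^+$ from $Y$. By clauses 5–8, 12 and 13, each $z\in S$ has an incoming path of arcs from $X$ and an outgoing path of arcs to $Y$, neither of which contains another vertex of $S$.

The incoming paths of distinct vertices of $S$ are disjoint, because by clause 14 two of them would coincide from a common vertex onwards. By clause 15 the outgoing paths are disjoint too. An incoming and an outgoing path cannot meet outside $S$, because $S$ separates $X$ from $Y$. Hence

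$$\kappa(X^+,Y)\le|S|\le\kappa(X,Y)\le\kappa(X^+,Y).$$

Conversely, suppose that the two numbers are equal. Let $S$ be a smallest set separating $X^+$ from $Y$, and take as arcs the edges of $|S|$ disjoint paths from $X$ to $Y$. Each path contains exactly one vertex of $S$, and each vertex of $S$ lies on a path. Thus $\mathit{bad}$ is not derived. □

**Lemma 2.** If the answer of $\mathit{ok}$ has an automaton with $M$ states, then $\kappa(R,C)\le M$ for all $n$, all $i\le n$, and every row $R$ and column $C$ at position $i$.

*Proof.* Let $R=\{u_1<\dots<u_p\}$ and $C=\{v_1<\dots<v_q\}$. Put
$$f(j,l)=\kappa(\{u_1,\dots,u_j\},\{v_1,\dots,v_l\}).$$
Let $J_l$ be the set of those $j$ for which the automaton rejects $(n,i,u_j,v_l)$. By Lemma 1, $j\in J_l$ iff $f(j,l)=f(j-1,l)+1$. Therefore $|J_l|=f(p,l)$, and this number takes all the values $1,\dots,\kappa(R,C)$ as $l$ varies.

The first $i$ letters of $(n,i,u_j,v_l)$ depend only on $l$, and the remaining letters depend only on $j$. So $J_l$ is determined by the state reached after $i$ letters, and there are at most $M$ different sets $J_l$. □

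A set $W\subseteq V_n$ is *well-linked* if $\kappa(X,Y)=|X|$ for all $X,Y\subseteq W$ with $|X|=|Y|$. We use the fact that a finite graph of treewidth $k$ has a well-linked set with at least $k+1$ vertices [19, 15].

Suppose that $S$ separates $X$ from $Y$. Let $P$ consist of $S$ and the components of $G_n-S$ which meet $X$. Let $Q$ consist of $S$ and the other components. We call $P$ and $Q$ the *sides* of $X$ and $Y$. Then $X\subseteq P$, $Y\subseteq Q$, and $S$ separates $P$ from $Q$. Hence, for well-linked $W$,

$$\min(|P\cap W|,|Q\cap W|)\le|S|.\tag{$*$}$$

**Theorem 1.** If every program over a definable graph $G$ has definable answers, then $G$ has finite treewidth.

*Proof.* Let $M$ be as in Lemma 2, and let $\sigma=2M$. Consider the relation
$$\mathit{Sep}(n,i,u,w_0,\dots,w_\sigma,z_1,\dots,z_\sigma)$$
which says that, in $G_n$, the vertices among $\bar z$ separate the row of the first $i$ letters of $u$ from $\{w_0,\dots,w_\sigma\}$. It is first order definable from the answer of $\mathit{Avoid}_\sigma$ restricted to $G_n$, which is a program over $G$ with the additional parameter $n$. Thus $\mathit{Sep}$ has an automaton, say with $M'$ states. Put $r=\sigma^2M'|\Sigma|$.

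Suppose that some $G_n$ has a well-linked set $W$ with $|W|>3r+\sigma$. We derive a contradiction in three steps. Write $\rho(X)=\kappa(X,W)$, and note that $\rho(X\cup Y)\le\rho(X)+\rho(Y)$.

(i) *At some position, every row has $\rho\le\sigma$ and every column has $\rho\le\sigma|\Sigma|$.*

By Lemma 2, a row and a column at the same position are separated by a set $S$ with $|S|\le M$. By $(*)$, the side of one of them contains at most $M$ vertices of $W$. These vertices together with $S$ separate that side from $W$. So the row or the column has $\rho\le\sigma$.

At position $0$ every column has at most one vertex. At position $n$ one column is $V_n$, and $\rho(V_n)=|W|>\sigma$. Let $i$ be the first position at which some column has $\rho>\sigma$. Then all rows at $i$ have $\rho\le\sigma$. Each column at $i$ is a union of $|\Sigma|$ columns at $i-1$, so it has $\rho\le\sigma|\Sigma|$.

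(ii) *The separators of all rows can be chosen within $\sigma M'$ columns.*

Fix distinct $w_0,\dots,w_\sigma\in W$. By (i), for every $a\in\Sigma^i$ there is a tuple $\bar z_a$ such that $\mathit{Sep}(n,i,a0^\omega,\bar w,\bar z_a)$ holds. Classify the words $a$ by the state reached after $i$ letters of this input, and choose a representative of each class.

In each $\bar z_a$, replace the part after the first $i$ letters by the corresponding part for the representative of $a$. After the first $i$ letters, the other arguments do not depend on $a$. So the modified input is still accepted.

We obtain sets $S_a$ of size at most $\sigma$, each separating the row of $a$ from $\bar w$, which all lie in one union $C$ of at most $\sigma M'$ columns. By (i), $\rho(C)\le r$.

(iii) *The contradiction.*

Let $S$ separate $C$ from $W$, with $|S|\le r$. Let $D$ be a component of $G_n-S$ which meets $W$. Then $D$ is disjoint from $C$, and hence from every $S_a$.

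Choose $a$ whose row meets $D$. Being connected, $D$ lies in the side of that row with respect to $S_a$. The other side contains the $\sigma+1$ vertices $\bar w$, so $(*)$ gives $|D\cap W|\le\sigma$.

Now collect components of $G_n-S$ until together they contain more than $r$ vertices of $W$. They then contain at most $r+\sigma$ of them. The remaining components contain at least $|W|-2r-\sigma>r$ of them. This contradicts $(*)$.

Thus every $G_n$ has treewidth less than $3r+\sigma$. □

## 4 Defining Tree Decompositions from Reachability

In this section $G$ has treewidth at most $k$, and $s=2k+2$.

The usual construction of a tree decomposition chooses each separator after the previous ones. That is itself a recursion, so we cannot use it. Instead we attach a set of vertices to each initial segment of $<$, independently of the other segments, and we show that these sets fit together.

**Lemma 3.** Every finite set $S$ of vertices is contained in a set $W$ with $|W|\le s|S|$ such that each component $D$ of $G-W$ has $|N(D)|\le s$.

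*Proof.* First let $G$ be finite, with a decomposition of width at most $k$. For each vertex of $S$ choose a node containing it, and close the chosen nodes under meets. This gives at most $2|S|$ nodes. Let $W$ be the union of their bags.

A component $D$ of $G-W$ occurs only in the bags of one component of the rest of the tree. That component is adjacent to at most two chosen nodes, and their bags contain $N(D)$.

If $G$ is infinite, take such a set $W_n$ in each $G_n$ which contains $S$. Pass to a subsequence on which the membership of each vertex is eventually constant, and let $W$ be the limit. If a component of $G-W$ had $s+1$ neighbours, some finite connected subset of it would be adjacent to all of them. This would contradict the choice of $W_n$ for large $n$ in the subsequence. □

A *block* is a nonempty connected set $C$ with $|N(C)|\le s$. Equivalently, it is a component left by deleting at most $s$ vertices. For $X\subseteq V$, an *$X$-chip* is a maximal block disjoint from $X$.

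If all sets in a chain have at most $j$ neighbours, so does their union. Hence every block disjoint from $X$ lies in an $X$-chip. Chips, and the argument of the next lemma, come from the theory of important separators [17, 8].

**Lemma 4.** Every vertex belongs to at most $(s+1)^s$ $X$-chips.

*Proof.* For a nonempty connected set $D$ disjoint from $X$, let $\lambda(D)$ be the least value of $|N(C)|$ over connected sets $C\supseteq D$ disjoint from $X$. If $\lambda(D)>s$, no chip contains $D$. Otherwise we show, by induction on $s-\lambda(D)$, that at most $(s+1)^{s-\lambda(D)}$ chips contain $D$.

Let $D^*$ be a maximal set attaining $\lambda(D)$, and let $C\supseteq D$ be a chip. Counting vertex by vertex gives
$$|N(C\cup D^*)|+|N(C\cap D^*)|\le|N(C)|+|N(D^*)|.$$
The component of $C\cap D^*$ which contains $D$ has all its neighbours in $N(C\cap D^*)$. Thus $|N(C\cap D^*)|\ge\lambda(D)=|N(D^*)|$. It follows that $C\cup D^*$ is a block, and so $D^*\subseteq C$.

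Therefore either $C=D^*$, or $C$ contains $D^*\cup\{v\}$ for one of at most $s$ vertices $v\in N(D^*)\setminus X$. By the maximality of $D^*$ we have $\lambda(D^*\cup\{v\})>\lambda(D)$, and the bound follows. □

The *frame* $F(X)$ consists of the vertices which belong to no $X$-chip, together with the vertices of $N(C)$ for all $X$-chips $C$. We have $X\subseteq F(X)$ and $F(\emptyset)=\emptyset$. The next lemma bounds the combined effect, inside a set with few neighbours, of all sets lying outside it.

**Lemma 5.** There is a number $g(r)$, computable from $k$ and $r$, such that for every $D\subseteq V$ with $|N(D)|\le r$,
$$\Bigl|\,D\cap\bigcup_{X\subseteq V\setminus D}F(X)\Bigr|\le g(r).$$

*Proof.* Apply Lemma 3 to $N(D)$, obtaining $W$. Fix $X\subseteq V\setminus D$, and let $y\in(D\cap F(X))\setminus W$.

The component $H$ of $G-W$ which contains $y$ is a block contained in $D$, and hence disjoint from $X$. So $y$ belongs to a chip. Since $y\in F(X)$, we must have $y\in N(C)$ for some chip $C$. This chip meets $W$, since otherwise $C\cup\{y\}\subseteq H$, against the maximality of $C$. By Lemma 4,
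$$|D\cap F(X)|\le|W|\,\bigl(1+s(s+1)^s\bigr).$$

It remains to bound the number of different sets $D\cap F(X)$. The statement $y\in F(X)$ is an MSO formula over $(V,E)$ whose quantifier rank $q$ depends only on $s$. Name the vertices of $N(D)$ by constants, and suppose that $(G-D,X)$ and $(G-D,X')$ have the same $q$-type.

For every $y\in D$, the second player wins the game on $(G,X,y)$ and $(G,X',y)$. She copies the moves on $D$ and uses her winning strategy on $G-D$. This works because every edge leaving $D$ ends in a constant. Hence $D\cap F(X)=D\cap F(X')$, and the number of these sets is at most the number of $q$-types. □

**Theorem 2.** If a definable graph $G$ has treewidth at most $k$ and $\mathit{Avoid}_{2k+2}$ has a definable answer, then $G$ has a definable tree decomposition whose width is bounded by a computable function of $k$.

*Proof.* Let $X_n$ be the set of vertices among the first $n$ words of $U$, and put $F_n=\bigcup_{m\le n}F(X_m)$. These sets increase from $F_0=\emptyset$, and their union is $V$.

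The nodes are the pairs $(n,D)$ where $D$ is a component of $G-F_n$. We put $(n,D)\preceq(m,D')$ iff $n\le m$ and $D\supseteq D'$. We add a root with an empty bag, and define
$$\mathit{bag}(n,D)=N(D)\cup(D\cap F_{n+1}).$$

(i) *This is a tree decomposition.* For a vertex $v$, let $n_v$ be the last $n$ with $v\notin F_n$, and let $D_v$ be the component of $v$ in $G-F_{n_v}$. Then $v\in\mathit{bag}(n_v,D_v)$.

If $v$ belongs to any other bag, say that of $(m,D)$, then $v\in N(D)\subseteq F_m$, so $m>n_v$. Every ancestor $(l,D')$ of $(m,D)$ with $l>n_v$ has $v\in N(D')$. The ancestor with $l=n_v$ is $(n_v,D_v)$, because $D\cup\{v\}$ is connected and avoids $F_{n_v}$. So the nodes containing $v$ are connected.

Let $uv$ be an edge with $n_u\le n_v$. If $n_u=n_v$ then $D_u=D_v$, and otherwise $u\in N(D_v)$. In both cases the edge lies in $\mathit{bag}(n_v,D_v)$.

(ii) *The bags are bounded.* Let $(n,D)$ be a node. A vertex of $D$ is not in $F(X_n)$, so it belongs to an $X_n$-chip $C$. Since $N(C)\subseteq F_n$, we have $D\subseteq C$. Hence $N(D)\subseteq N(C)\cup(C\cap F_n)$.

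The chip $C$ is disjoint from every $X_m$ with $m\le n$. Thus Lemma 5 gives $|N(D)|\le r$, where $r=s+g(s)$.

Next, $D\cap F_{n+1}=D\cap F(X_{n+1})$, and $D$ contains at most one vertex of $X_{n+1}$. The set $D\setminus X_{n+1}$ has at most $r+1$ neighbours. Lemma 5 applied to it gives $|D\cap F_{n+1}|\le1+g(r+1)$.

(iii) *The decomposition is definable.* By means of $\mathit{Avoid}_s$, a block is named by $s+1$ words, and membership in it is definable. So we can quantify over blocks and chips. If $n$ is coded by the word with $n$ predecessors in $U$, the relation $v\in F_n$ is definable.

We claim that $\mathit{Avoid}_r$ also has a definable answer. Let $|S|\le r$. Two vertices are connected in $G-S$ iff they are joined by a sequence of at most $sr+2$ vertices outside $S$ in which consecutive vertices are equal, adjacent, or neighbours of a common block disjoint from $S$.

Such a sequence clearly yields a path. Conversely, take $W\supseteq S$ from Lemma 3 and a simple path in $G-S$. List the ends of the path and its vertices in $W$. The part strictly between two consecutive listed vertices is empty or lies in a component of $G-W$, which is a block disjoint from $S$. This proves the claim.

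By (ii), the components of $G-F_n$ are exactly the components $D$ left by deleting at most $r$ vertices which satisfy $D\cap F_n=\emptyset$ and $N(D)\subseteq F_n$. Code $(n,D)$ by the code of $n$ and the least vertex of $D$. Then the nodes, their order and the bags are definable. □

## 5 Translating MSO Formulas on Definable Trees

To use a decomposition, we must translate MSO formulas on its tree into WS1S. This is not immediate: the nodes are already sets, so sets of nodes lie outside WS1S. For words in place of trees, such a result was proved by Colcombet, Lhote and Ohlmann [6]. Like them, we study how parts of the structure meet a split of the positions.

Let $A=\Sigma^*$ and $B=U$. A *point* is an element of $A\times B$. A *line* is a row $\{a\}\times B$ or a column $A\times\{b\}$. A *box* is a set $P\times Q$ with $P\subseteq A^p$ and $Q\subseteq B^q$. The *rank* of a subset of $A^p\times B^q$ is the least number of boxes whose union it is. We regard an $r$-ary relation on points as a subset of $A^r\times B^r$.

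For $R\subseteq U^r$ let
$$R^\sharp=\{(\bar a,\bar b): |a_1|=\dots=|a_r|,\ (a_1b_1,\dots,a_rb_r)\in R\}.$$
In this section *bounded* means bounded by a number computable from the given formulas and bounds.

**Lemma 6.**

(a) If $R$ has an automaton with $N$ states, then $R^\sharp$ has rank at most $N$. If $R^\sharp$ has rank at most $N$, then $R$ has an automaton with at most $2^N$ states.

(b) A relation defined from relations of bounded rank by a first order formula, with variables ranging over $A$ and over $B$, has bounded rank.

(c) Let $\mathcal S(p,q)$ be relational structures on sets of points, indexed by a tuple $p$ over $A$ and a tuple $q$ over $B$. Suppose that the universe and the relations, with $p,q$ as further arguments, have bounded rank. Suppose also that each universe lies in at most $m$ rows, with $m$ bounded. Then $\{(p,q):\mathcal S(p,q)\in\mathcal C\}$ has bounded rank for every isomorphism-closed class $\mathcal C$, with a bound independent of $\mathcal C$. The same holds for columns.

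*Proof.* (a) Each state gives a box, whose factors are the prefixes leading to it and the suffixes accepted from it. Conversely, the set of boxes whose left factor contains $\bar a$ determines the residual language of $\bar a$. The Myhill–Nerode theorem gives the automaton.

(b) Equalities are boxes. Intersections and projections of boxes are boxes, and so are the results of adding, permuting or identifying variables. The complement of a box is a union of two boxes.

(c) Let $\bar a$ be a tuple of $j\le m$ distinct elements of $A$. For each box in the given representations, record which tuples of entries of $\bar a$ belong, together with $p$, to its left factor. Writing entries by their indices, this record takes boundedly many values.

The record and $q$ determine the restriction of $\mathcal S(p,q)$ to the rows $\bar a$, viewed as a structure on a subset of $\{1,\dots,j\}\times B$. So the relation on $(p,\bar a,q)$ which says that this restriction belongs to $\mathcal C$ has bounded rank. By (b) we may add the condition that the rows $\bar a$ cover the universe, quantify $\bar a$, and take the union over $j$. The argument for columns is symmetric. □

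Let $T$ be a definable full binary tree with finitely many definable labels, two of which mark the left and the right children. Applying $\sharp$ to its relations gives a forest of points whose relations have bounded rank. This forest contains one copy of $T$ for each prefix length. We fix a quantifier rank, and *type* refers to that rank.

Write ${\downarrow}x$ for the subtree rooted at $x$. A *zone* is a set $Z(x,x)={\downarrow}x$, or a set $Z(x,y)={\downarrow}x\setminus{\downarrow}y$ with $x\prec y$. We call $x$ its *top* and, in the second case, $y$ its *exit*. Its type is that of the structure induced on $Z(x,y)\cup\{y\}$, with $x$ and $y$ as constants.

To *cut* $Z=Z(x,y)$ by a set $X$, let $Y$ be the set of meets of pairs from $(X\cap Z)\cup\{x,y\}$. This set is closed under meets. The *pieces* are the connected components of $Z\setminus Y$.

The top of a piece is a child of a node of $Y$. At most one node of $Y$ has its parent in the piece, since the meet of two such nodes would lie in the piece. Thus every piece is a zone.

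The *skeleton* of the cut is the structure induced on $Y$, with $x,y$ marked and with a relation $J_\tau$ for each type $\tau$. Here $J_\tau(u,w)$ says that some piece of type $\tau$ has a child of $u$ as its top, and either has exit $w$, or has no exit and $w=u$.

*The isomorphism class of the skeleton determines the type of $Z$*, also when further nodes of $Y$ are marked. Indeed, an isomorphism of skeletons matches pieces of equal types, because a piece is identified by $u$ and by the side of its top. The second player follows the isomorphism on $Y$ and a winning strategy on each pair of pieces. These moves agree on the exits, which are constants. They also preserve the order between different parts, which is determined by the skeleton and by comparisons with the exits.

Let $\mathcal D_0=\emptyset$. Let $\mathcal D_{j+1}$ be the set of zones which can be cut by some line so that all pieces are in $\mathcal D_j$.

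**Lemma 7.** There is a bounded $j$ such that all zones are in $\mathcal D_j$.

*Proof.* By Lemma 6(b), the relation "$x\preceq y$ and $z\in Z(x,y)$" is a union of boundedly many boxes $P_t\times Q_t$.

Suppose that $Z_0\notin\mathcal D_{2m}$. Whichever line cuts a zone outside $\mathcal D_{j+1}$, some piece is outside $\mathcal D_j$. Hence we can choose zones $Z_0\supseteq\dots\supseteq Z_m$ and points $(a_i,b_i)\in Z_i$ such that $Z_{i+1}$ meets neither the row $a_i$ nor the column $b_i$.

Let $(p_i,q_i)\in A^2\times B^2$ name $Z_i$. Colour each pair $i<h$ by the sets
$$\alpha^+=\{t:(p_i,a_h)\in P_t\},\qquad\alpha^-=\{t:(p_h,a_i)\in P_t\},$$
and by the sets $\beta^+,\beta^-$ defined in the same way from $q$, $b$ and $Q_t$. If $m$ exceeds a bounded Ramsey number, there are eight indices on which the colouring is constant. Renumber them $0,\dots,7$.

The zone $Z_1$ contains $(a_2,b_2)$ and none of $(a_0,b_2)$, $(a_2,b_0)$, $(a_0,b_0)$. So $\alpha^+\cap\beta^+$ is nonempty, and the other three intersections $\alpha^\pm\cap\beta^\pm$ are empty.

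Let $Z_{ij}$ be the set of points related to the mixed name $(p_i,q_j)$. It is a zone or it is empty. For $h\ne i$ and $l\ne j$ we obtain
$$(a_h,b_l)\in Z_{ij}\quad\text{iff}\quad h>i\text{ and }l>j.$$

Therefore the seven sets $Z_{i0}$, $Z_{0j}$ with $i,j$ even distinguish all sixteen points $(a_h,b_l)$ with $h,l$ odd. But these sets are Boolean combinations of at most fourteen subtrees. Subtrees are nested or disjoint, so fourteen of them divide the points into at most fifteen classes. This is a contradiction. □

**Lemma 8.** For every MSO formula $\psi(z_1,\dots,z_r)$ with $r\ge1$ free node variables, the relation it defines in $T$ has an automaton with a bounded number of states.

*Proof.* Use types of the quantifier rank of $\psi$. Let $\Theta_{j,\tau}(x,y)$ say that $Z(x,y)$ is in $\mathcal D_j$ and has type $\tau$. We show by induction on $j$ that these relations have bounded rank. For $j=0$ they are empty.

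Cut $Z=Z(x,y)$ by a row $a$. A zone $Z(x',y')$ is a piece iff it is contained in $Z\setminus Y$, the parent of $x'$ is in $Y$, and $y'=x'$ or $y'\in Y$. So the condition that all pieces are in $\mathcal D_j$ is first order in $\preceq$ and the $\Theta_{j,\tau}$. When it holds, the skeleton is first order definable from these relations and the labels, with $x,y,a$ as parameters.

Let $N$ bound the rank of the relation "$w$ is the meet of $u$ and $v$". Since the meet is unique, in a nonempty box of this relation the rows of $u$ and $v$ determine the row of $w$. The set $Y$ consists of meets of points from three rows, so it lies in at most $9N$ rows.

Now apply Lemma 6(c) to the class of skeletons of zones of type $\tau$. Add the condition on the pieces, and quantify $a$. Columns are treated symmetrically. This bounds the rank of $\Theta_{j+1,\tau}$.

By Lemma 7, the relations "$Z(x,y)$ has type $\tau$" have bounded rank. Finally, let $z_1,\dots,z_r$ lie in one copy of $T$, and cut that copy by $\{z_1,\dots,z_r\}$. The skeleton has at most $(r+1)^2$ points and, with the $z_i$ marked, it determines the truth of $\psi$. Lemma 6(c) and (a) complete the proof. □

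**Theorem 3.** Given a definable tree with definable labels and an MSO formula whose free variables range over nodes, one can compute a WS1S formula which defines the same relation.

*Proof.* We first reduce to full binary trees. Order siblings by $<$. Make the first child of a node its left child, and its next sibling its right child. In the new tree, $u$ is an ancestor of $v$ iff $u$ or a later sibling of $u$ was an ancestor of $v$. So the new order is definable, and the old order is MSO-definable from it. Replace each missing child by a marked copy of the full binary tree.

Next we decide MSO sentences. On labelled full binary trees, every MSO sentence is effectively equivalent to a formula of the modal $\mu$-calculus evaluated at the root [18, 10]. We compute the value of such a formula by structural induction, for all definable valuations of its free variables. Boolean connectives and modalities are first order operations.

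Consider $\mu X.\chi$. Its value is MSO-definable in the tree labelled by the valuation. By Lemma 8 it has an automaton with at most $N$ states, for a computable $N$. List the finitely many sets $R$ of nodes which have such an automaton. By induction we can test whether $\chi(R)\subseteq R$.

The least fixpoint passes this test and is contained in every set which passes it. So it is the intersection of those sets. Greatest fixpoints are computed dually.

Now let $\psi(\bar z)$ be given. We can decide it for any particular tuple, by adding singleton labels. Lemma 8 gives a bound $N$ on the size of its automaton. Two inequivalent automata with at most $N$ states differ on a word of length less than $2N$, so finitely many tests identify a correct automaton. □

## 6 The Recursion Elimination Method

**Theorem 4.** For a definable graph $G$ the following conditions are equivalent.

1. Every program over $G$ has definable answers.
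2. For some $k$, $G$ has treewidth at most $k$ and $\mathit{Avoid}_{2k+2}$ has a definable answer.
3. $G$ has a definable tree decomposition of bounded width.
4. Every MSO query over $G$ has a definable answer.

*Proof.* (1) implies (2) by Theorem 1, and (2) implies (3) by Theorem 2.

Assume (3). Take one copy of the tree for each value $c$ of the parameters, and place the copies below a new root. List each bag in increasing order. Label the node $t$ of copy $c$ with:

- the size of its bag, and the adjacencies between its positions;
- the equalities between its positions and those of the parent's bag;
- the tuples of positions which satisfy each local constraint of the query for $c$.

This labelled tree is definable. Within a copy, a vertex is represented by a node and a position. Two such pairs represent the same vertex iff they are joined by a chain of the recorded equalities, which is expressible in MSO.

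Every local tuple lies in a bag. So a set of local $m$-tuples is represented by one set of nodes for each $m$-tuple of positions. Conversely, any such family represents the set of local tuples which it marks somewhere.

Thus the query translates into MSO formulas on the tree, one for each choice of positions for its free variables. We use the root of the copy as a further free variable, which carries $c$. By Theorem 3 these formulas are equivalent to WS1S formulas. Passing from representatives to vertices gives (4).

Assume (4). The atoms of $P[c]$ have local arguments, so an interpretation $M$ is a tuple of relation variables. The statement "$M'$ is a model of the reduct by $M$" is first order in $M$, $M'$ and the local constraints. Now $M$ is stable iff it is a model of its reduct and is contained in every such model. Hence the answer of each predicate is the answer of an MSO query, which gives (1). □

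In particular, on a graph of finite treewidth, if all linear definite programs have definable answers, then so do all normal programs. The theorem also gives the following method.

---

**The Recursion Elimination Method.**

*Input:* Formulas defining $G$, and a program or an MSO query over $G$.

*Step 1.* Enumerate all numbers $w$ and all formulas for nodes, order and bags, until they describe a tree decomposition of $G$ of width at most $w$.

*Step 2.* Translate the input into MSO formulas on the tree, as in the proof of Theorem 4.

*Step 3.* Compute WS1S formulas for the answers by Theorem 3.

---

**Theorem 5.** The method terminates iff $G$ satisfies the conditions of Theorem 4, and its output then defines the answers.

*Proof.* The test in Step 1 is a WS1S sentence. Indeed, a node has finitely many ancestors iff they have an upper bound in $<$. The nodes containing a vertex are connected iff they have a least element under $\preceq$ and include every node between two comparable members. The other requirements are plainly first order.

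So Step 1 terminates iff condition (3) holds. Steps 2 and 3 are effective. □

We now turn to an arbitrary stratified CLP(WS1S) program $P$, with no restriction on the form of its clauses. Group its predicates into classes of mutually recursive ones, in dependency order.

The *recursion graph* of a class has as vertices the ground atoms of that class. Two distinct atoms are adjacent if they occur together in a ground instance of a clause for the class whose constraint, and whose literals from earlier classes, are true in the perfect model.

**Corollary 1.** Let $P$ be a stratified CLP(WS1S) program each of whose recursion graphs satisfies condition (2) of Theorem 4. From $P$ alone one can compute, for each predicate, a WS1S definition and an equivalent definite program which terminates for all ground queries. The first order theory of the perfect model of $P$ is decidable.

*Proof.* We proceed class by class. Replace the earlier predicates by their definitions. Then the recursion graph of the current class is effectively definable, and by stratification its clauses are definite. Write each clause as
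$$\mathit{holds}(x_0)\leftarrow\chi(x_0,\dots,x_m)\wedge \mathit{holds}(x_1)\wedge\dots\wedge \mathit{holds}(x_m),$$
where $\chi$ says that $x_0,\dots,x_m$ are the atoms of an instance with a true constraint. The constraint $\chi$ is local, so Theorem 5 gives the definitions.

The synthesis method of [11] transforms every WS1S formula into a definite program which defines the same relation and terminates for all ground queries. The last claim follows from the decidability of WS1S. □

## 7 An Application to Transition Systems

Let a transition system be given by WS1S formulas $\mathit{init}(S)$, $\mathit{tr}(S,S')$ and $\mathit{unsafe}(S)$. Its *state graph* joins two distinct states when there is a transition between them in either direction. As in [11], safety means that $\mathit{ur}$ is empty in the least model of

$$\begin{aligned}\mathit{reach}(S)&\leftarrow \mathit{init}(S)\\ \mathit{reach}(S')&\leftarrow \mathit{tr}(S,S')\wedge \mathit{reach}(S)\\ \mathit{ur}(S)&\leftarrow \mathit{unsafe}(S)\wedge \mathit{reach}(S).\end{aligned}$$

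**Corollary 2.** Suppose that the state graph satisfies condition (2) of Theorem 4. Then the set of states satisfying any $\mu$-calculus formula with definable atomic propositions is effectively definable. If the system is safe, one can compute an unfold/fold proof of its safety with a single auxiliary definition.

*Proof.* The formula $\mathit{tr}$ is a local constraint, so $\mu$-calculus formulas are MSO queries. This gives the first claim.

For the second, compute a formula $R$ for $\mathit{reach}$, and introduce the definition $p(S)\leftarrow\neg R(S)\wedge \mathit{reach}(S)$. Unfolding it gives two clauses. The first contains the unsatisfiable constraint $\neg R(S)\wedge \mathit{init}(S)$ and is removed. In the second, $\neg R(S')\wedge \mathit{tr}(S,S')$ implies $\neg R(S)$, so we add this constraint and fold.

Since $\mathit{unsafe}$ implies $\neg R$, the clause for $\mathit{ur}$ can be folded in the same way. Every remaining clause for $p$ or $\mathit{ur}$ calls $p$, so both predicates are empty. □

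*Example 1 (Towers of Hanoi).* A state with $n\geq 1$ discs is a word in $\{1,2,3\}^n$, which lists the pegs of the discs from the largest to the smallest. A move replaces $uac^j$ by $ubc^j$, where $\{a,b,c\}=\{1,2,3\}$.

Take as nodes the pairs $(n,u)$ with $|u|<n$, ordered by prefix for equal $n$, below a common root. Let the bag of $(n,u)$ consist of the nine words $uac^{n-|u|-1}$ with $a,c\in\{1,2,3\}$. This is a definable decomposition. So Corollary 2 applies, for all numbers of discs at once, under any definable restriction of the moves.

*Example 2 (Dynamic Bakery).* Consider the states $\langle\{i,\dots,j\},\emptyset\rangle$ with $i<j$ in the protocol of [11]. Creating a process increases $j$. Using and then releasing the resource increases $i$. So the state graph contains subdivisions of all finite grids, and its treewidth is infinite. By Theorem 1 some program over this graph has an answer which is not definable, even though the particular safety proof of [11] succeeds.

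*Example 3 (Both parts of condition (2) are needed).* The configuration graph of a deterministic universal Turing machine has treewidth at most 2, and connectivity in it is undecidable. The grid $\mathbb N\times\mathbb N$ has infinite treewidth, but every $\mathit{Avoid}_s$ has a definable answer on it. The reason is that deleting $s$ vertices leaves one infinite component and finite components whose size is bounded in terms of $s$.

## 8 Related Work and Conclusions

We have determined the definable graphs on which all normal CLP(WS1S) programs have definable answers. On these graphs, the synthesis method of [11] extends from the constraints of a program to its recursive predicates.

Regular model checking [4] computes reachability relations of definable systems by procedures which need not terminate. To and Libkin [22] obtain decidable LTL model checking for classes of systems which have effectively regular reachability and satisfy a closure condition under products with finite systems. Theorem 4 shows that, for bounded treewidth, one reachability relation controls all programs over the graph, including nonlinear and unstratified ones. Theorem 5 shows that its automaton need not be known.

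The connection between MSO and treewidth goes back to Courcelle [7] and Seese [21], and it was applied to stable models of finite programs in [13]. Seese derives bounded treewidth from the decidability of MSO with edge sets, by means of the grid minor theorem. Theorem 1 assumes no algorithm and uses no grids. It obtains the bound from the sizes of two automata.

Bojańczyk and Pilipczuk [3] define tree decompositions of finite graphs by MSO transductions which guess sets of vertices, and definable decompositions are used for order-invariant logics in [9]. Such guesses are not available in WS1S, where a vertex is already a set. Theorem 2 needs only an order and the connectivity predicates of separator logic [2, 20]. Lemma 3 is the usual closure argument for protrusion decompositions [1], and chips are taken from Cygan et al. [8]. What we add is Lemma 5, which allows the frames of all initial segments to be superposed.

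Three questions remain open. First, we proved that bounded treewidth is necessary by using a program with unstratified negation, and we do not know whether definite programs already force it on graphs of bounded degree. Second, our method recognizes the graphs which satisfy Theorem 4, but it does not terminate on the others. Third, we do not know whether the characterization extends to WSkS, since Section 4 relies on a definable order of type $\omega$.
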